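# Convex optimization with optimal quantum query complexity in time $n^{8/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Apeldoorn, Gilyén, Gribling, and de Wolf showed that a linear function can be optimized over an $n$-dimensional convex body with $\widetilde O(n)$ quantum membership queries and $\widetilde O(n^3)$ other operations. The query bound is now known to be optimal up to logarithmic factors. We keep it and reduce the number of other operations to $\widetilde O(n^{8/3+o(1)})$. This exponent uses matrix multiplication bounds from 2026; the bounds from 2024 give $\widetilde O(n^{2.69})$. The improvement comes from a new randomized reduction from optimization to separation. It exploits the known interior point and spends polynomially less than $n^2$ arithmetic operations per cut.

## 1 Introduction

A basic task in convex optimization is to maximize a linear function over a convex set $K\subseteq\mathbb R^n$ that is accessible only through a membership oracle. One is given radii with $B(0,r)\subseteq K\subseteq B(0,R)$, and the cost should depend polylogarithmically on $R/r$ and the precision. Bounded convex objectives reduce to this case by passing to the epigraph.

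Classically, Lee, Sidford, and Vempala [LSV18] solve the problem with $\widetilde O(n^2)$ queries, which is nearly optimal [Vem26]. Van Apeldoorn, Gilyén, Gribling, and de Wolf [AGGW20] showed that $\widetilde O(1)$ quantum membership queries implement a separation oracle. Combined with a cutting-plane method, this gives optimization with $\widetilde O(n)$ quantum queries and $\widetilde O(n^3)$ other operations. Chakrabarti, Childs, Li, and Wu [CCLW20] obtained the same result independently, and asked whether the running time can be improved.

The query complexity has since been settled up to logarithmic factors [ACF+26, Chi26]. The running time in the literature is still cubic, because the best cutting-plane methods [LSW15, JLSW20, OG26] spend about $n^2$ operations on each of their $\widetilde O(n)$ cuts.

Our main result (Theorem 15) is that **$\widetilde O(n)$ quantum membership queries and $\widetilde O(n^{8/3+o(1)})$ other operations suffice for optimization**.

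| | membership queries | other operations |
|---|---|---|
| [LSV18] | $\widetilde O(n^2)$ classical | $\widetilde O(n^3)$ |
| [AGGW20, CCLW20] | $\widetilde O(n)$ quantum | $\widetilde O(n^3)$ |
| Theorem 15, using [VXXZ24] | $\widetilde O(n)$ quantum | $\widetilde O(n^{2.69})$ |
| Theorem 15, using [Ope26] | $\widetilde O(n)$ quantum | $\widetilde O(n^{8/3+o(1)})$ |
| lower bound [ACF+26] | $\Omega(n)$ quantum | |

We use the quantum separation algorithm of [AGGW20] unchanged. The new part is classical and works with any weak separation oracle (Theorem 14). We count its cost in arithmetic operations and do not analyze its bit complexity.

The $n^2$ cost of a cut comes from a matrix-vector product that turns the last normal vector into the next query point. We avoid this product in three steps.

- Section 3 gives a cutting-plane method that needs only approximate knowledge of its center $v$.
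- Section 4 shows that producing $v$ *plus Gaussian noise* is polynomially cheaper than a matrix-vector product. The noise is large, so a cut through the noisy point may be useless.
- Section 5 removes the effect of the noise. We maintain a Gaussian cloud that lies mostly inside $K$ and push it slightly towards $v$. By Gaussian concentration, any cut obtained at a sample of the pushed cloud removes $v$ or passes close to it. If no cut is obtained, the cloud advances.

**Related work and borrowed ideas.** Rescaling cuts as their slack grows, and counting cuts with a determinant, go back to Atkinson and Vaidya [AV95]; see also [OG26]. Querying between an interior point and a candidate point is the in-out strategy of Ben-Ameur and Neto [BN07]. Gaussian clouds are familiar from randomized smoothing [DBW12]. We also use bulk precomputation of sketches [LSZ19], the randomized Hadamard transform [AC09], and the dyadic partial sums of private counters [DNPR10]. The cubic lower bound conjectured in [JLSW20] concerns feasibility *without* a known interior point, and our result does not contradict it.

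## 2 Preliminaries

We write $\|x\|$ for the Euclidean norm, $\|x\|_H=(x^THx)^{1/2}$, and $t_+=\max(t,0)$. The set $B(K,\epsilon)$ is the $\epsilon$-neighborhood of $K$, and $B(K,-\epsilon)=\{x:B(x,\epsilon)\subseteq K\}$. The notation $\widetilde O$ hides polylogarithmic factors in $n$, $R/r$, $R/\epsilon$, and the inverse failure probability.

An *arithmetic operation* is a field operation, square root, or comparison on reals, or the drawing of a uniform or Gaussian real.

Let $\omega$ and $\alpha$ be the matrix multiplication exponent and its dual exponent. Multiplying $n\times n$ matrices, or inverting a positive definite one, costs $n^{\omega+o(1)}$. Multiplying an $n\times n$ matrix by an $n\times n^\beta$ matrix costs $n^{2+o(1)}$ if $\beta<\alpha$. Throughout we fix a constant $\beta$ with
$$0<\beta\le 1/3,\qquad \beta<\alpha,\qquad \omega<3-2\beta. \tag{1}$$
The bounds $\omega<2.3716$ and $\alpha>0.3213$ of [VXXZ24] allow $\beta=0.314$. The bounds $\omega<2.258$ and $\alpha>0.465$ of the preprint [Ope26], stated for all fields of characteristic zero, allow $\beta=1/3$.

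**Fact 1.** Let $\zeta$ be a standard Gaussian vector in a $d$-dimensional Euclidean space, and let $t\ge0$.

(a) [Led01] We have $\Pr[\|\zeta\|>\sqrt d+t]\le e^{-t^2/2}$. If $\Pr[\zeta\in S]\ge1/2$, then $\Pr[\mathrm{dist}(\zeta,S)>t]\le e^{-t^2/2}$.

(b) [And55] If $S=-S$ is closed and convex and $\zeta'$ is standard Gaussian in a subspace, then $\Pr[\zeta'\in S]\ge\Pr[\zeta\in S]$.

(c) [DS01] For $N\ge d$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

### 2.1 Oracles for convex sets

We use the weak oracles of [AGGW20]. Each is correct with probability at least $1-\rho$.

- $\mathrm{MEM}_{\epsilon,\rho}(K)$, on input $x$, asserts $x\in B(K,\epsilon)$ or $x\notin B(K,-\epsilon)$. Its quantum version and the inverse can be applied in superposition.
- $\mathrm{SEP}_{\epsilon,\rho}(K)$, on input $x$, asserts $x\in B(K,\epsilon)$ or returns a unit vector $g$ with $\langle g,x'\rangle\le\langle g,x\rangle+\epsilon$ for all $x'\in B(K,-\epsilon)$.
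- $\mathrm{OPT}_{\epsilon,\rho}(K)$, on input a unit vector $c$, returns $y\in B(K,\epsilon)$ with $\langle c,x\rangle\le\langle c,y\rangle+\epsilon$ for all $x\in B(K,-\epsilon)$.

**Theorem 2** ([AGGW20, Theorem 23 and footnote 2]). Let $B(0,r)\subseteq K\subseteq B(0,R)$ with $K$ convex, $\eta\in(0,R]$, and $\rho\in(0,1/3]$. Then $\mathrm{SEP}_{\eta,\rho}(K)$ can be implemented with $O(\log\frac n\rho\log\frac{nR^2}{\rho\eta r})$ quantum queries to $\mathrm{MEM}_{\epsilon',0}(K)$ and $\widetilde O(n)$ other gates, provided $\epsilon'\le\eta(58n)^{-9/2}(r/R)^3(\eta/R)^2\rho$.

## 3 A cutting-plane method that tolerates errors

Let $T\subseteq B(0,1)$ be a target set that contains an unknown ball $B(x^*,\delta)$. A *cut* is a triple $(g,\theta,\kappa)$ with $\|g\|=1$, $\kappa>0$, and $\langle g,x\rangle\le\theta$ for all $x\in T$. A point *satisfies* the cut if it satisfies this inequality.

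A *state* is a list of $m$ cuts. For a state, define
$$a_i=\frac{g_i}{\kappa_i},\qquad \ell_i(x)=1-\frac{\theta_i-\langle g_i,x\rangle}{\kappa_i},\qquad Q(x)=\|x\|^2+\sum_i\ell_i(x)^2,\qquad H=I+\sum_ia_ia_i^T.$$
The *center* $v$ is the minimizer of $Q$, the *potential* is $\Phi=Q(v)$, and $\ell_i(v)$ is the *load* of cut $i$. Thus $Q(x)=\Phi+\|x-v\|_H^2$. We write $\|g\|_*=\|g\|_{H^{-1}}$.

Taking the inner product of the optimality condition $v+\sum_i\ell_i(v)a_i=0$ with $x-v$ gives
$$\langle v,x\rangle+\sum_i\ell_i(v)\ell_i(x)=\Phi\qquad\text{for all }x. \tag{2}$$

A *run* starts from the empty list and alternates the following two steps.

- **Insertion.** Append a cut with $|\theta-\langle g,v\rangle|\le20\|g\|_*$ and $1000\|g\|_*\le\kappa\le2000\|g\|_*$.
- **Rescaling.** Take a set $J$ with $\{i:\ell_i(v)<0.3\}\subseteq J\subseteq\{i:\ell_i(v)\le0.4\}$, and numbers $\tilde\ell_i$ with $\sum_{i\in J}(\tilde\ell_i-\ell_i(v))^2\le10^{-6}$. For each $i\in J$, multiply $\kappa_i$ by $q_i=(1-\tilde\ell_i)/\tilde\ell_i$.

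Cuts are never deleted. With exact loads, rescaling turns a load $\ell$ into $1-\ell$ and leaves the center fixed.

**Lemma 3.** In every state of a run, all loads are at least $0.28$. An insertion raises $\Phi$ by at least $0.96$, and a rescaling raises it by at least $|J|/6$.

*Proof.* We show by induction that loads are at least $0.29$ before each insertion and at least $0.28$ after it. Primes refer to the state after a step. Since $a_i'a_i'^T\preceq H'$, we have $|\ell_i'(v')-\ell_i'(v)|\le\|v'-v\|_{H'}$.

For an insertion, the new cut has $\ell(v)\in[0.98,1.02]$ and $\|a\|_*\le10^{-3}$. Hence
$$\Phi'-\Phi=\frac{\ell(v)^2}{1+\|a\|_*^2}\ge0.96,\qquad \|v'-v\|_{H'}\le\ell(v)\|a\|_*\le0.002.$$

For a rescaling with $J\neq\emptyset$, put $d_i=\ell_i(v)-\tilde\ell_i$. We have $q_i\in[1,3]$, and direct calculation gives
$$\ell_i'(v)=1-\tilde\ell_i+d_i/q_i\ge0.598,\qquad \tfrac12\nabla Q'(v)=\sum_{i\in J}(q_i^{-1}-q_i)\,d_i\,a_i'.$$
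Since $\sum_ia_i'a_i'^T\preceq H'$, it follows that $\|v'-v\|_{H'}\le3\|d\|\le0.003$. So all new loads are at least $0.297$. Finally,
$$\Phi'=Q'(v)-\|v'-v\|_{H'}^2\ge\Phi+(0.598^2-0.4^2)|J|-10^{-5}\ge\Phi+|J|/6.\qquad\square$$

**Lemma 4.** In every state of a run, $\Phi\le m+1$ and $\|H\|^{1/2}\le2(m+1)/\delta$. The sets $J$ used so far have total size at most $m/4+6$, and $m=O(n\log(2n/\delta))$.

*Proof.* Every cut holds on $B(x^*,\delta)$, so $\ell_i(x^*)\le1-\delta/\kappa_i$. By (2) and Cauchy–Schwarz,
$$\Phi+\delta\sum_i\ell_i(v)/\kappa_i\le\|v\|+\sum_i\ell_i(v)\le\sqrt{(m+1)\Phi}.$$
Hence $\Phi\le m+1$ and $\delta\sum_i\ell_i(v)/\kappa_i\le(m+1)/4$. Loads exceed $1/4$, so $\sum_i1/\kappa_i\le(m+1)/\delta$, which bounds $\|H\|$. Lemma 3 gives $0.96m+\frac16\sum|J|\le m+1$, which bounds $\sum|J|$.

So at least $3m/4-6$ cuts have never been rescaled. Add their terms $aa^T$ to $I$ in order of insertion. Before each addition, the partial sum $G$ is at most the matrix $H$ at the time of that insertion, so $a^TG^{-1}a\ge2000^{-2}$. Therefore
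$$(1+2000^{-2})^{3m/4-6}\le\det H\le\big(2(m+1)/\delta\big)^{2n},$$
which bounds $m$. $\square$

The next lemma will show that the center moves a distance of about $\sqrt j$ in $j$ steps, in the directions that matter to us.

**Lemma 5.** Consider a state of a run and a later state with function $Q'$. If $x$ satisfies every cut rescaled in between, then
$$\|x-v\|^2+\sum_i\big(\ell_i(x)_+-\ell_i(v)\big)^2\le Q'(x)-\Phi.$$

*Proof.* If $x$ satisfies cut $i$, then increasing $\kappa_i$ does not decrease $\ell_i(x)$. So $\|x\|^2+\sum_i\ell_i(x)_+^2\le Q'(x)$. Loads are positive, so (2) gives $\langle v,x\rangle+\sum_i\ell_i(v)\ell_i(x)_+\ge\Phi$. Expanding the squares now bounds the left-hand side by $Q'(x)-2\Phi+\Phi$. $\square$

## 4 Computing noisy copies of the center

Let $L=\lceil C_0\log(2n/(\delta\rho))\rceil$ for a large constant $C_0$, and put
$$b=\lfloor n^\beta\rfloor,\qquad k=\lceil n/b\rceil,\qquad \tau=1/\sqrt b.$$
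Since $\beta\le1/3$, we have $b^2\le k$ and $\sqrt{nb}\le k$. By Lemma 4, $m+1\le nL$.

Until Theorem 14 we assume $b\ge L$. We call a probability *negligible* if it is $n^{O(1)}e^{-\Omega(L)}$. There will be polynomially many bad events, each of negligible probability, and we analyze the algorithm up to the first one. Their total probability is at most $\rho$ when $C_0$ is large.

### 4.1 Approximating the center

We divide a run into *phases*, each with $O(k)$ inserted or rescaled cuts. The cuts present at the start of a phase are *old*, and $H_0,v_0,\Phi_0$ refer to that state. Within the phase we use
$$(x,y)=x^TH_0y,\qquad |x|=\sqrt{(x,x)}.$$
Orthogonality, projections $P$, and standard Gaussians refer to this inner product. We write $\mathcal N_Z$ for the standard Gaussian distribution on a subspace $Z$.

Let $A$ consist of the rows of $I$ and the initial rows $a_i^T$ of the old cuts, so that $A^TA=H_0$. A vector $x$ is *explicit* if we store $Ax$, which includes $x$ itself. It is *implicit* if we store $H_0x$. The inner product of an explicit and an implicit vector costs $O(n)$. Converting an implicit vector to an explicit one means multiplying by $AH_0^{-1}$, and this is the step we want to avoid.

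For a normal $g$, put $\bar g=H_0^{-1}g$. Then $(\bar g,x)=\langle g,x\rangle$, and the implicit form of $\bar g$ is $g$.

Pad $A$ with zero rows to $N_0\le2(n+m)$ rows, where $N_0$ is a power of two. Let $U$ be the normalized Hadamard matrix, let $\Sigma$ be a diagonal matrix of random signs, and put $M=H_0^{-1}A^T\Sigma U$. Then $MM^T=H_0^{-1}$.

At the start of a phase we spend $\widetilde O(n^{\omega+o(1)})$ operations to compute $AH_0^{-1}$ and the explicit forms of $v_0$, of all old $\bar g_i$, and of the columns of $M$. By a *Gaussian vector* we mean an explicit vector $M\psi$ with a new $\psi\sim N(0,I_{N_0})$. It is standard Gaussian and independent of $\Sigma$. We produce these vectors on demand in batches of $n$, at cost $\widetilde O(n^{\omega+o(1)})$ per batch.

**Tracking.** The *tracked cuts* are those inserted, or selected for rescaling, in the current phase. We *track* the normal of such a cut before changing the state. We also track the objective vector $c$ from the start of the phase. We maintain the following subspaces.

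- $V$ is the span of $\bar g$ over all tracked vectors $g$, and $Z=V^\perp$.
- $E\subseteq V$ has an orthonormal basis $(e_j)$ stored in both forms. It contains $\bar c$. When an old cut is tracked, we add its $\bar g_i$ to $E$ by Gram–Schmidt.
- $F=V\cap E^\perp$. It is spanned by the implicit vectors $P_{E^\perp}\bar g$, for the *pending* normals $g$ that have not yet been added to $E$.

**Lemma 6.** We have $v\in v_0+V$, and $\|u+z\|_H^2=\|u\|_H^2+|z|^2$ for $u\in V$ and $z\in Z$. Moreover, for all $x$,
$$|P_{E^\perp}x|^2\le\|x\|^2+\sum_{i\text{ untracked}}\langle a_i,x\rangle^2\le\|x\|_H^2. \tag{3}$$

*Proof.* Let $\ell_i^0$ be the function $\ell_i$ at the start of the phase, with $\ell^0_i=0$ for new cuts. Then
$$Q(x)=\Phi_0+|x-v_0|^2+\sum_{i\text{ tracked}}\big(\ell_i(x)^2-\ell_i^0(x)^2\big). \tag{4}$$
The sum is invariant under translation by $Z$, which proves the first two claims.

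The middle expression in (3) is $|x|^2$ minus the initial terms $\langle a_i,x\rangle^2$ of the tracked old cuts. These terms are unchanged when $x$ is replaced by $P_Ex$, so they sum to at most $|P_Ex|^2$. The second inequality in (3) is immediate. $\square$

**Sketching and flushing.** Let $\varepsilon_0=10^{-4}/\sqrt b$ and $s=\lceil64b/\varepsilon_0^2\rceil=O(b^2)$. The *sketch* of an implicit vector $u$ is $s^{-1/2}((z_j,u))_{j\le s}$, where $z_1,\dots,z_s$ are Gaussian vectors.

Tracking a vector creates at most one new vector $P_{E^\perp}\bar g$ or $e_j$, and we sketch it. By linearity we then know the sketches of the vectors spanning $F$. Gram–Schmidt on the sketches gives an implicit basis $(w_j)$ of $F$ with orthonormal sketches. It also expresses the spanning vectors in this basis.

A *flush* makes all $w_j$ explicit with one matrix product, enlarges $E$ to $V$, and draws new vectors $z_1,\dots,z_s$. We flush whenever $b$ vectors have been tracked since the previous flush. Thus $\dim F\le b$, and the matrix product costs $\widetilde O(n^{2+o(1)})$.

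Between flushes we sketch at most $b$ linearly independent vectors. They are chosen adaptively, but the $z_j$ are accessed only through their sketches. So if we orthonormalize these vectors in order, their images under $u\mapsto((z_j,u))_j$ are independent standard Gaussian vectors. By Fact 1(c), except with negligible probability, the sketch preserves all norms in their span up to a factor $1\pm\varepsilon_0/4$. The Gram matrix of $(w_j)$ is then within $\varepsilon_0$ of the identity. Equivalently, the operator $S=\sum_jw_j(w_j,\cdot)$ satisfies
$$|(x,(S-P_F)y)|\le\varepsilon_0\,|P_Fx|\,|P_Fy|\qquad\text{for all }x,y. \tag{5}$$

The *coordinates* of $u\in V$, and of the point $v_0+u$, are the numbers $(e_j,u)$ and $(w_j,u)$. They determine $u$. Every tracked linear function is a known affine function of the coordinates. So by (4),
$$\widetilde Q(v_0+u)=Q(v_0+u)+(u,(S-P_F)u)$$
is a known quadratic function of the coordinates: the term $|u|^2$ has become their sum of squares.

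The procedure **Solve** computes the coordinates of the minimizer $\tilde v$ of $\widetilde Q$ on $v_0+V$. If the $w$-coordinates have Euclidean norm greater than $\sqrt b$, it flushes and solves again, now with $F=0$.

**Lemma 7.** The output of Solve satisfies $\|\tilde v-v\|_H\le10^{-3}$ and $|P_F(\tilde v-v_0)|\le2\sqrt b$. For a given tracked $g$, Solve also yields $\nu$ with $\|g\|_*\le\nu\le2\|g\|_*$. Each call to Solve, each tracked vector, and each inserted or rescaled cut costs $\widetilde O(nk)$ operations, excluding Gaussian vectors and the matrix products in flushes.

*Proof.* By (3) and (5), the quadratic parts of $\widetilde Q$ and $Q$ on $V$ agree up to a factor $1\pm\varepsilon_0$. By Lemma 6, $\|g\|_*=\max_{0\ne u\in V}\langle g,u\rangle/\|u\|_H$. So we can take $\nu$ to be $3/2$ times the corresponding dual norm for $\widetilde Q$.

Put $d=\tilde v-v\in V$. The derivative of $\widetilde Q$ at $\tilde v$ in direction $d$ vanishes, so $\|d\|_H^2=-(d,(S-P_F)(\tilde v-v_0))$. By (3) and (5),
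$$\|d\|_H\le\varepsilon_0|P_F(\tilde v-v_0)|. \tag{6}$$
The test in Solve and (5) give $|P_F(\tilde v-v_0)|\le2\sqrt b$, so $\|d\|_H\le10^{-3}$.

It remains to bound the cost. Projecting a vector on $E$ costs $\widetilde O(nk)$. So does adding a basis vector to $E$ and computing its products with all tracked normals. Sketching a vector and recomputing $(w_j)$ costs $O(nb^2)\le O(nk)$.

The $E$-block of the matrix of $\widetilde Q$ is $(e_i^THe_j)$. Each inserted or rescaled cut changes it by rank one, and each new $e_j$ adds a row and a column. So we can maintain its inverse at cost $O(k^2)$ per change. The other blocks involve only the identity and the at most $b$ pending normals. Forming them and solving by the Schur complement costs $O(k^2b)=O(nk)$. $\square$

Call a moment *clean* if Solve has just returned a point $\tilde v$ that satisfies all tracked cuts. Our algorithm will create pending normals only immediately after clean moments.

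**Lemma 8.** Let $t_1\le t_2\le t_3$ be moments of one phase, with $t_3$ clean, and let $E$ be taken at time $t_2$. Then
$$|P_{E^\perp}(v_{t_2}-v_{t_1})|^2\le4(\Phi_{t_3}-\Phi_{t_1}+1). \tag{7}$$
If $\Phi$ increases by $\Delta$ during the phase, then Solve triggers $O(1+\Delta/b)$ flushes in it.

*Proof.* Let $x$ be the point $\tilde v$ at time $t_3$, so that $Q_{t_3}(x)\le\Phi_{t_3}+1$. Let $i$ range over the cuts untracked at time $t_2$. Their functions $\ell_i$ are the same at $t_1$ and $t_2$. By Lemma 5, for both $t=t_1$ and $t=t_2$, the vector $(v_t,(\ell_i(v_t))_i)$ is within Euclidean distance $(\Phi_{t_3}-\Phi_{t_1}+1)^{1/2}$ of $(x,(\ell_i(x)_+)_i)$. The triangle inequality and (3) give (7).

Suppose Solve triggers a flush at time $t_2$. By (3), (5), and (6), just before it we have $|P_{E^\perp}(v_{t_2}-v_0)|\ge\sqrt b/2$. Let $t_1$ be the previous flush or the start of the phase, so that $v_{t_1}-v_0\in E$. Let $t_3$ be the next clean moment. Then (7) gives $\Phi_{t_3}-\Phi_{t_1}\ge b/16-1$.

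From $t_2$ until $t_3$ we have $F=0$, so Solve triggers no further flush. Hence $t_3$ exists for all such flushes except possibly the last. Also, the intervals $(t_1,t_3)$ of every second such flush are disjoint. Summing over them gives the bound. $\square$

### 4.2 Sampling around the center

We want explicit samples of $\tilde v+\tau\zeta$ with $\zeta\sim\mathcal N_Z$, and we combine two samplers to get them. The first adds no noise in $V$, but its cost is quadratic in the ratio $D$ of signal to noise.

**Lemma 9.** Suppose we are given the coordinates of $u\in V$ and numbers $\sigma,D>0$ with $|P_Fu|\le D\sigma$. Except with negligible probability, we can compute an explicit vector $u+\sigma\zeta$ with a new independent $\zeta\sim\mathcal N_Z$. This takes $N=O(b+D^2)$ Gaussian vectors and $\widetilde O(nk+nbN)$ operations.

*Proof.* Take $N=\lceil16b+36D^2\rceil$ Gaussian vectors $z_j$ and form the matrix $W_{ij}=(w_i,z_j)$. By Fact 1(c) and (5), $WW^T\succeq(N/9)I$ except with negligible probability.

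The vector $\chi=((w_i,u))_i$ has norm at most $2D\sigma$. So the shortest solution of $Wy=\chi$ has norm at most $6D\sigma/\sqrt N\le\sigma$. Add a vector in the kernel of $W$ to obtain a solution with $\|y\|=\sigma$. Put $z=\sum_jy_jz_j$ and output $P_Eu+P_{E^\perp}z$.

By construction $P_Fz=P_Fu$. The vector $y$ and the failure event depend only on the $P_Fz_j$, which are independent of the $P_Zz_j$. Hence $P_Zz/\sigma\sim\mathcal N_Z$. $\square$

The second sampler adds noise in all directions, and its cost is linear in $D$. It shifts the mean of a Gaussian by resampling a few of its coefficients.

**Lemma 10.** Consider polynomially many adaptive requests in one phase. Each consists of an implicit vector $u$ and numbers $\sigma>0$, $D\ge1$ with $|u|\le D\sigma$. Each request can be answered with one Gaussian vector and $\widetilde O(n^{3/2}D)$ operations. Up to negligible total variation distance of the whole interaction, each answer is an explicit vector $u+\sigma\zeta$ with a new independent $\zeta\sim\mathcal N_{\mathbb R^n}$.

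*Proof.* Let $\mu=M^TH_0u/\sigma=U^T\Sigma Au/\sigma$. Then $M\mu=u/\sigma$, and any one entry of $\mu$ can be computed in $O(n)$ operations. Put $p=4DL/\sqrt{N_0}$. If $p\ge1$, we can afford to convert $u$ exactly and add the noise. So let $p<1$, and assume for now that
$$\|\mu\|_\infty\le D\sqrt{L/N_0}. \tag{8}$$

Let $\varphi$ be the standard normal density. For $|t|\le\sqrt L$ we have $|\mu_jt-\mu_j^2/2|\le p/2$, and hence $|\varphi(t-\mu_j)/\varphi(t)-1|\le p$. On this interval, therefore,
$$\varphi(t-\mu_j)=(1-p)\varphi(t)+p\,\pi_j(t),\qquad 0\le\pi_j(t)\le2\varphi(t).$$
The Gaussian tails outside the interval are negligible and $p\ge N_0^{-1/2}$. So $\pi_j$ has mass $1$ on the interval, up to a negligible error. We can sample from it with negligible error by $O(L)$ rejection trials, evaluating the exponential by a Taylor polynomial.

Take a Gaussian vector $M\psi$. Independently for each $j$, with probability $p$, replace $\psi_j$ by a sample from $\pi_j$. The resulting vector $\psi'$ is negligibly far from $N(\mu,I)$ in total variation, and we output $\sigma M\psi'$. Except with negligible probability, only $O(pN_0)=\widetilde O(\sqrt nD)$ entries change. Each costs one entry of $\mu$ and the addition of one column of $M$.

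To justify (8), consider the ideal interaction, in which every answer has exactly the claimed distribution. There the requests are independent of $\Sigma$. Since $\|Au\|=|u|$, Hoeffding's inequality shows that all of them satisfy (8), except with negligible probability. As long as (8) holds, the real interaction can be coupled to the ideal one, request by request, with negligible error. $\square$

Applying Lemma 10 separately to each sample would be too expensive. We save a further factor by using the slow movement of the center.

**Lemma 11.** Suppose that at $N\le n^2$ clean moments of a phase, with repetitions allowed, we request an explicit vector $\tilde v+\tau\zeta$, where $\zeta\sim\mathcal N_Z$ conditionally on the past. Up to negligible total variation distance, all requests can be served with $\widetilde O(Nb)$ Gaussian vectors and $\widetilde O((N+\Delta)nk)$ operations. Here $\Delta$ is the increase of $\Phi$ in the phase.

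*Proof.* Number the requests $t=1,2,\dots$. At request $t$, let $u_t=\tilde v-v_0$ and $\hat u_t=(P_E+S)u_t\in V$. The implicit form of $\hat u_t$ can be computed from the coordinates of $u_t$. By (5) and Lemma 7, $|\hat u_t-u_t|\le1$. Put $\hat u_0=0$.

*Step 1: noise in all directions.* Let $j(t)$ be the largest power of two dividing $t$, and let $d_t=\hat u_t-\hat u_{t-j(t)}$. By telescoping, each $\hat u_t$ is a sum of at most $h=\lceil2\log_2n\rceil+1$ of these increments. The increment $d_t$ occurs only in the sums for requests $t,\dots,t+j(t)-1$.

Put $\tau_1=\tau/\sqrt{2h}$. At request $t$, with $j=j(t)$, compute $P_Ed_t$ explicitly. Apply Lemma 10 to $P_{E^\perp}d_t$ with $\sigma=\tau_1/\sqrt j$. This vector lies in $F$, so its sketch supplies a suitable $D$. Adding the two parts gives an explicit $Y=d_t+\tau_1\zeta/\sqrt j$.

Now take Gaussian vectors $z_1,\dots,z_j$ with average $\bar z$, and store the vectors $Y+\tau_1(z_i-\bar z)$. A covariance calculation shows that these are $j$ *independent* copies of $d_t$, each with standard Gaussian noise scaled by $\tau_1$.

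To serve request $t$, add up one unused copy of each increment in the sum for $\hat u_t$. Add a multiple of a Gaussian vector to bring the total variance to $\tau^2/2$. Unused copies have not influenced the algorithm. So we obtain $X=\hat u_t+\tau\zeta_0/\sqrt2$, with $\zeta_0$ standard Gaussian and independent of the past.

*Step 2: removing the noise in $V$.* Since $X$ is explicit, we can compute the coordinates of $u'=u_t-P_VX$. Except with negligible probability, $|P_F\zeta_0|\le2\sqrt b$, and then $|P_Fu'|\le3$. Lemma 9, with $D=O(\sqrt b)$, gives an explicit vector $u'+\tau\zeta_1/\sqrt2$. Adding $v_0+X$ yields
$$\tilde v+\tau(P_Z\zeta_0+\zeta_1)/\sqrt2,$$
which has the required distribution.

*Cost.* We have $\sum_tj(t)\le hN$. So everything except the calls to Lemma 10 is within the claimed bounds. By (7), (3), and Lemma 7,
$$|P_{E^\perp}d_t|^2=O(\Phi_t-\Phi_{t-j(t)}+1),$$
where $\Phi_t$ is the potential at request $t$. For each value of $j(t)$, the intervals $(t-j(t),t]$ are disjoint. Thus
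$$\sum_t\sqrt{j(t)}\,|P_{E^\perp}d_t|\le\sum_t\big(j(t)+|P_{E^\perp}d_t|^2\big)=O(h(N+\Delta)).$$
The calls to Lemma 10 therefore cost $\widetilde O(n^{3/2}(N+\Delta)/\tau)$ in total, and $n^{3/2}/\tau=n\sqrt{nb}\le nk$. $\square$

## 5 Algorithms for optimization using separation and membership queries

Let $C$ be closed and convex with $B(0,\delta)\subseteq C\subseteq B(0,1)$, and let $\xi=\delta^2/n^3$. A *separator* for $C$, on input $x$, either accepts, in which case $x\in C$, or returns a unit vector $g$ with
$$\max_{x'\in C}\langle g,x'\rangle\le\langle g,x\rangle+\xi.$$

Given a unit vector $c$ and $\gamma\in[0,1]$, let $T=\{x\in C:\langle c,x\rangle\ge\gamma\}$. Put $\lambda=\sqrt{b/n}$. Besides its list of cuts, the following algorithm maintains a point $y$ and a step size $\Theta$.

> **Algorithm 1.** Start a phase with no cuts. At the start of every phase, set $y=0$ and $\Theta=\delta\lambda/2$.
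>
> 1. Call Solve. If $\langle c,\tilde v\rangle<\gamma$, set $g=-c$ and go to step 4. If $\tilde v$ violates a tracked cut, let $g$ be its normal and go to step 4.
> 2. Repeat $L$ times: obtain $\tilde v+\tau\zeta$ from Lemma 11, and call the separator on
> $$x=(1-\Theta)y+\Theta(\tilde v+\tau\zeta).$$
> If it returns a vector $g$, track $g$ and go to step 4.
> 3. *(Move.)* Flush. Set $y\leftarrow(1-\Theta)y+\Theta\tilde v$, and then $\Theta\leftarrow\min\{(1+\lambda)\Theta,\lambda\}$. If the last point $x$ has $\langle c,x\rangle\ge\gamma-\delta$, output it and stop. Otherwise go to step 1.
> 4. Call Solve to obtain $\tilde v$ and $\nu$. Insert the cut $(g,\ \langle g,\tilde v\rangle+8\nu,\ 1000\nu)$.
> 5. Call Solve. Use Lemma 9 to sample $x'=\tilde v+\zeta/(100\sqrt L)$, and let $J=\{i:\ell_i(x')\le0.35\}$. If $|J|\le k$, track these cuts, call Solve, and rescale with $\tilde\ell_i=\ell_i(\tilde v)$. Otherwise compute $v$ from scratch and rescale with the exact loads.
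> 6. If the number of insertions plus the total size of the sets $J$ in this phase is at least $k$, start a new phase. Go to step 1.

In step 3, $\tilde v$ is the point from step 1. The flush makes the $w_j$ explicit, so their Gram matrix is known and we can recover $\tilde v$ from its coordinates.

The next lemma is the geometric core of the algorithm.

**Lemma 12.** Suppose $T$ contains a ball of radius $\delta$ and the steps so far form a run. Except with negligible probability, every $g$ returned in step 2 satisfies
$$\max_{x'\in C}\langle g,x'\rangle\le\langle g,v\rangle+7\|g\|_*.$$

*Proof.* Let $\sigma=\Theta\tau/(1+\lambda)$, and let $C_y=(C-y)\cap(y-C)$, which is symmetric and convex. We first show that, except with negligible probability, the algorithm maintains
$$\Pr_{\zeta\sim\mathcal N_Z}[\sigma\zeta\in C_y]\ge1/2. \tag{9}$$

At the start of a phase, $y=0$ and $\sigma\le\delta/(2\sqrt n)$. Since $\|\zeta\|\le|\zeta|\le2\sqrt n$ with probability at least $1/2$, (9) holds. Tracking a vector replaces $Z$ by a subspace, which preserves (9) by Fact 1(b).

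Now consider a move. If the random point $x$ of step 2 lies in $C$ with probability less than $3/4$, then all $L$ samples are accepted with probability at most $(3/4)^L$, which is negligible. Otherwise, by symmetry of $\zeta$, the new $y$ satisfies (9) with $\sigma$ replaced by the old value of $\Theta\tau$. The new $\sigma$ is at most this value, so (9) is preserved.

Next consider a sample in step 2. By (9) and Fact 1(a), except with negligible probability, $|\zeta|\le2\sqrt n$ and there is $z\in Z$ with $|z|\le\sqrt b$ such that
$$p=y+\sigma(\zeta+z)\in C.$$
We can write the query point as $x=(1-\Theta)p+\Theta(\tilde v+e)$, where
$$e=\frac{\tau}{1+\lambda}\big((\lambda+\Theta)\zeta-(1-\Theta)z\big)\in Z.$$
Since $\Theta\le\lambda$, Lemma 6 gives
$$\|e\|_H=|e|\le\tau(4\lambda\sqrt n+\sqrt b)=5.$$

Suppose the separator returns $g$, and let $\Gamma=\max_{x'\in C}\langle g,x'\rangle$. Since $p\in C$,
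$$\Gamma\le\langle g,x\rangle+\xi\le(1-\Theta)\Gamma+\Theta\langle g,\tilde v+e\rangle+\xi.$$
Thus $\Gamma\le\langle g,\tilde v\rangle+5\|g\|_*+\xi/\Theta$. We have $\Theta\ge\delta/(2\sqrt n)$, and $\|g\|_*\ge\delta/(2nL)$ by Lemma 4. So $\xi/\Theta\le\|g\|_*$. The bound $\|\tilde v-v\|_H\le10^{-3}$ completes the proof. $\square$

**Lemma 13.** Any output of Algorithm 1 lies in $C$ and has objective value at least $\gamma-\delta$. If $T$ contains a ball of radius $\delta$, then with probability at least $1-\rho$ the algorithm produces an output within $\widetilde O(n)$ separator calls and $\widetilde O(n^{3-\beta+o(1)})$ arithmetic operations.

*Proof.* The first claim holds because an output has been accepted by the separator and has passed the test in step 3. For the second, suppose that no bad event occurs.

*The steps form a run.* Every $g$ that reaches step 4 satisfies $\max_{x\in T}\langle g,x\rangle\le\langle g,v\rangle+7\|g\|_*$. For step 2 this is Lemma 12. For step 1 it holds because the maximum is at most $\langle g,\tilde v\rangle$. By Lemma 7, the offset chosen in step 4 exceeds $\langle g,v\rangle$ by between $7\|g\|_*$ and $17\|g\|_*$. So step 4 is a legal insertion.

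In step 5, each $\langle a_i,\zeta\rangle$ has variance at most $1$, because $\langle a_i,z\rangle\le\|z\|_H=|z|$ on $Z$. So except with negligible probability, $|\ell_i(x')-\ell_i(v)|\le0.011$ for all $i$, and $J$ is a legal set. Moreover,
$$\sum_{i\in J}(\ell_i(\tilde v)-\ell_i(v))^2\le\|\tilde v-v\|_H^2\le10^{-6}.$$
So step 5 is a legal rescaling. Pending normals arise only in step 2, at clean moments, as Section 4 requires.

*Counting steps.* By Lemma 4, there are $O(nL)$ insertions and rescaled cuts, and $\Phi\le nL$. Hence there are $O(bL)$ phases.

At each move $\langle c,\tilde v\rangle\ge\gamma$, so $(\gamma-\langle c,y\rangle)_+$ shrinks by at least a factor $1-\Theta$. Within a phase, $\Theta$ reaches $\lambda$ after $O(L/\lambda)$ moves. After $O(L/\lambda)$ further moves, $\langle c,y\rangle\ge\gamma-\delta$. Since $c$ vanishes on $Z$, the last point $x$ has the same objective value as the new $y$, so the algorithm then stops.

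Thus there are $O(bL^2/\lambda)=O(L^2\sqrt{nb})=\widetilde O(k)$ moves in total. Each visit to step 1 leads to at most $L$ separator calls, followed by an insertion or a move. So the algorithm stops with an output after $O(nL^2)$ separator calls. This is at most $n^2$, as Lemma 11 requires.

*Counting operations.* There are four contributions.

- There are $\widetilde O(b)$ phase starts and computations of $v$ from scratch. They cost $\widetilde O(bn^{\omega+o(1)})$.
- Flushes are caused by tracking $b$ vectors, by Solve (Lemma 8), or by a move. Each cause occurs $\widetilde O(k)$ times, for a cost of $\widetilde O(kn^{2+o(1)})$.
- We use $O(b^2)$ Gaussian vectors per sketch and $\widetilde O(b)$ per sample in steps 2 and 5. This is $\widetilde O(nb)$ vectors, in $\widetilde O(b)$ batches, for a cost of $\widetilde O(bn^{\omega+o(1)})$.
- By Lemmas 7, 9, and 11, everything else costs $\widetilde O(n^2k)$.

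By (1), each contribution is $\widetilde O(n^{3-\beta+o(1)})$. $\square$

A binary search on $\gamma$ now gives the reduction from optimization to separation.

**Theorem 14.** Let $K$ be convex with $B(0,r)\subseteq K\subseteq B(0,R)$. Let $\epsilon\in(0,R]$ and $\rho\in(0,1/3]$, and let $\beta$ satisfy (1). Then $\mathrm{OPT}_{\epsilon,\rho}(K)$ can be implemented with $\widetilde O(n)$ classical queries to $\mathrm{SEP}_{\eta,\rho'}(K)$ and $\widetilde O(n^{3-\beta+o(1)})$ arithmetic operations. Here $R/\eta$ and $1/\rho'$ are polynomial in $n$, $R/r$, $R/\epsilon$, and $1/\rho$.

*Proof.* Scale so that $R=1/2$. Put $\delta=\epsilon r/8$ and $\eta=\xi r/(5R)$. Let $C$ be the closure of $B(K,2\eta)$. Then $B(0,\delta)\subseteq C\subseteq B(0,1)$ and $C\subseteq B(K,\epsilon)$.

We build a separator for $C$. If $\|x\|>1$, return $x/\|x\|$. Otherwise round $x$ to within distance $\eta$ and call $\mathrm{SEP}_{\eta,\rho'}(K)$. Acceptance implies $x\in C$. Since $(1-\eta/r)K\subseteq B(K,-\eta)$, a returned vector $g$ satisfies
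$$\max_{x'\in C}\langle g,x'\rangle\le\langle g,x\rangle+4\eta+\eta R/r\le\langle g,x\rangle+\xi.$$

Let $\mathrm{opt}=\langle c,x^\circ\rangle$ be the maximum over the closure of $K$. If $\gamma\le\mathrm{opt}-\epsilon/4$, then $T$ contains the ball $B((1-\epsilon/8)x^\circ,\delta)$, so Lemma 13 applies.

Start with $[\gamma_-,\gamma_+]=[0,1]$ and the stored point $0$. Run Algorithm 1 at the midpoint $\gamma$, and abort it if it exceeds the bounds of Lemma 13 or reaches an undefined operation. If it gives an output, store that point and set $\gamma_-=\gamma$. Otherwise set $\gamma_+=\gamma$.

Unless a run or an oracle call fails, the stored point lies in $C$ and has value at least $\gamma_--\delta$, while $\gamma_+\ge\mathrm{opt}-\epsilon/4$. After $O(\log(1/\epsilon))$ rounds we have $\gamma_+-\gamma_-\le\epsilon/4$, and the stored point has value at least $\mathrm{opt}-\epsilon$. We divide failure probability $\rho/2$ among the runs and $\rho/2$ among the oracle calls.

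Finally, if the assumption $b\ge L$ fails, then $n$ is polylogarithmic in the other parameters. In that case the reduction of [LSW15] (see [LSV18, Theorem 15]), which uses $\widetilde O(n)$ queries and $\widetilde O(n^3)$ operations, already meets the bounds. $\square$

We can now prove the main result.

**Theorem 15.** Let $K$ be convex with $B(0,r)\subseteq K\subseteq B(0,R)$. Let $\epsilon\in(0,R]$ and $\rho\in(0,1/3]$, and let $\beta$ satisfy (1). Then $\mathrm{OPT}_{\epsilon,\rho}(K)$ can be implemented with

- $\widetilde O(n)$ quantum queries to $\mathrm{MEM}_{\epsilon',0}(K)$, where $R/\epsilon'$ is polynomial in $n$, $R/r$, $R/\epsilon$, and $1/\rho$;
- $\widetilde O(n^2)$ other quantum gates; and
- $\widetilde O(n^{3-\beta+o(1)})$ classical arithmetic operations.

The last bound is $\widetilde O(n^{2.69})$ by [VXXZ24] and $\widetilde O(n^{8/3+o(1)})$ by [Ope26].

*Proof.* Answer each of the $\widetilde O(n)$ separation queries of Theorem 14 by Theorem 2, at a cost of $\widetilde O(1)$ membership queries and $\widetilde O(n)$ gates each. For the last sentence, take $\beta=0.314$ and $\beta=1/3$ respectively. $\square$

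## 6 Discussion and future work

Several questions remain open.

- Can the exponent $8/3$ be lowered? Faster matrix multiplication alone will not do it. With phase length $k$ and noise level $\tau$, our method pays $n^2k$ for the tracked directions, $n^{5/2}/\tau$ for sampling, and $n^{7/2}\tau/k$ for moves. The product of these three terms is $n^8$. An improvement might come from reusing the Gaussian cloud across phases.
- The oracle queries need only logarithmically many bits per coordinate, but our linear algebra is analyzed in exact arithmetic. Does a version with polylogarithmic word length have the same exponent?
- The repeated sampling in step 2 and the binary search add logarithmic factors to the query count of [AGGW20]. Can they be removed?

## References

[AC09] N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39, 2009.

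[ACF+26] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035v2.

[AGGW20] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. *Quantum* 4, 220, 2020.

[And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6, 1955.

[AV95] D. S. Atkinson, P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Math. Program.* 69, 1995.

[BN07] W. Ben-Ameur, J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. *Networks* 49, 2007.

[CCLW20] S. Chakrabarti, A. M. Childs, T. Li, X. Wu. Quantum algorithms and lower bounds for convex optimization. *Quantum* 4, 221, 2020.

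[Chi26] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.

[DBW12] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC* 2010.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[JLSW20] H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC* 2020.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[LSV18] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT* 2018.

[LSW15] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS* 2015.

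[LSZ19] Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT* 2019.

[OG26] M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.

[Ope26] OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math, September 2026.

[Vem26] S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.

[VXXZ24] V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA* 2024.
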